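# The Exact Recovery Threshold of Single-Linkage Clustering under Unknown Cyclic Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

TC-CyclicClust groups $n$ noisy waveforms of length $T$ by smoothing them over a window $\omega$, minimizing pairwise squared errors over cyclic shifts, and applying single linkage. Its known guarantee asks for a large gap between the between-cluster separation $B$ and the within-cluster linking distance $W$. We determine the gap that is needed in the worst case, including its constant.

Suppose that the noise is Gaussian with common variance $\sigma^2$, the number $p$ of sensors is fixed, $\omega\to\infty$, and $\omega\log(nT)/T\to0$. Let $m$ be the number of shifts that remain distinguishable after smoothing, with $n\ge6$ and $nm\to\infty$. For every $W\ge0$, the threshold for $B-W$ is
$$\sigma\sqrt{8\Big(B+\frac{2\sigma^2pT}{3\omega}\Big)}\times\begin{cases}\sqrt{\log m}+2\sqrt{2\log n},& m\ge n^2,\\ \sqrt{2\log(n^2m)}+\sqrt{2\log n},& m\le n^2.\end{cases}$$
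Sufficiency follows from a finite-sample bound that also allows unequal variances. If $\log n=o(\log m)$ and there are at least three clusters, no other procedure has a smaller threshold. The main tool is a sharp tail inequality for Gaussian maxima over balls in a group orbit.

**Keywords:** functional data; cyclic alignment; single linkage; exact recovery; sharp threshold; Gaussian processes.

## 1 Introduction

Sensors attached to periodically operating equipment produce long records with an arbitrary time origin. Two records of one type of event may therefore differ by a cyclic shift, by noise, and by some real variation in shape. The question considered here is how far apart the event types must be before every record can be grouped correctly.

Exact recovery is well understood when each cluster has a single mean and there is no shift. Chen and Yang (2021) and Ndaoud (2022) found sharp thresholds for Gaussian mixtures. Even, Giraud and Verzelen (2024, Proposition 4) showed that single linkage succeeds in dimension $q$ at squared separation of order $\sigma^2(\log n+\sqrt{q\log n})$.

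Work on unknown shifts has mostly concerned a single template. Romanov, Bendory and Ordentlich (2021) obtained the threshold for locating a known random template. Cifuentes and Li (2026) and Xie and Huo (2026) study exact recovery of the group elements that act on an unknown template. Collier (2012) tests whether two smooth curves agree exactly up to a shift, with bounds that match up to a logarithmic factor. These results do not cover clusters made of chains of different signals.

The closest work is the paper that introduced TC-CyclicClust, cited below as [TC]. Its Theorem 1 allows such chains and gives a sufficient separation through a union bound over all pairs and shifts. Its lower bound uses six records, has no logarithmic factor, and applies only to that algorithm. The correct logarithm, the correct constant, and the possibility of a better procedure are thus left open. We keep the model, the algorithm and the separation parameters of [TC], and make three contributions.

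1. We prove a new finite-sample recovery condition. In the asymptotic regime of [TC], with $\omega\to\infty$, it lowers the required gap by a factor of more than eight. If variances differ between sensors but not between records, it also removes a term of order $T/\omega$.

2. We show that, in this regime with common variance and $nm\to\infty$, the condition is sharp in the worst case. This holds for fixed or growing $n\ge6$ and for every within-cluster distance. The formula for the threshold changes at $m=n^2$.

3. We prove a lower bound for all procedures when there are at least three clusters. It has the same constant if $\log n=o(\log m)$.

The main difficulty arises when $W$ is large. The signal–noise cross term then dominates, and its dependence across shifts is governed by arbitrary unknown signals. A union bound loses a factor of up to $\sqrt2$ even with exact variances. We recover this factor for all signals by combining the group structure with a convexity theorem of Chen (2023).

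Section 2 recalls the algorithm, Section 3 states the results, and Section 4 discusses their limits. Sections 5–7 contain the proofs.

## 2 Algorithm: Distance-Based Clustering of Waveforms

The data are $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^{T\times p}$. Operators act on each column, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Put $\tau=T-\omega+1$. Let $(A_\omega v)_t=\omega^{-1}\sum_{j=0}^{\omega-1}v_{t+j}$ for $1\le t\le\tau$, let $P_\tau$ subtract the mean, and set $M=P_\tau A_\omega$. Write $S_h$ for the cyclic right shift by $h$ on $\mathbb R^\tau$, and $H_b$ for the multiples of $b$ in $\{0,\dots,\tau-1\}$.

The corrected shift $C_h$ depends on constants $\ell\ge2$ and $c_0\ge1$. Regress the last $\ell$ entries $v_t$ on $(1,(t-\tau)/\ell)$ to get $(\alpha_W,\beta_W)$, and the first $\ell$ entries on $(1,t/\ell)$ to get $(\alpha_L,\beta_L)$. For $\ell\le h\le\tau-\ell$, put $\ell_h=\min(c_0\ell,h)$. Then $C_hv$ is obtained by adding
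$$\Big(1-\frac a{\ell_h-1}\Big)\Big\{\alpha_L-\alpha_W-(\beta_L-\beta_W)\frac a\ell\Big\}$$
to $v_{\tau-a}$ for $0\le a<\ell_h$, and then applying $S_h$. For the other $h$, $C_h=S_h$. We use two properties. The norm bound is Lemma 5 of [TC], and the rest follows from the definition.

**(C1)** $\|C_h-S_h\|_{\rm op}\le\kappa=8\{c_0(1+c_0^2)\}^{1/2}$. The map $C_h-S_h$ reads only the first and last $\ell$ entries. It vanishes on $\mathcal T=\{v:\alpha_L=\alpha_W,\ \beta_L=\beta_W\}$, which contains the constants and has codimension at most two.

**(C2)** $H_b$ splits into at most $c_0\ell+1$ classes, on each of which $S_{-h}C_h$ does not depend on $h$.

TC-CyclicClust applies single linkage to
$$\rho(i,j)=\min_{(k,l)\in\{(i,j),(j,i)\}}\ \min_{h\in H_b}\|M\mathbf x_k-C_hM\mathbf x_l\|^2$$
and stops at the true number $K$ of clusters.

## 3 Theory

Column $r$ of $\mathbf x_i$ is $\mathbf g_i^{(r)}+\sigma_{r,i}e_i^{(r)}$, where the $e_i^{(r)}\sim N(0,I_T)$ are independent and $\sigma_{r,i}\le\bar\sigma$. Each true cluster has at least two records. Write $M\mathbf x_i=f_i+\xi_i$, with $f_i=M\mathbf g_i$.

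Let $\rho^0$ be $\rho$ computed without noise. A configuration of signals and clusters belongs to $\Theta(B,W)$ if two conditions hold:

- $\rho^0(i,j)\ge B$ whenever $i$ and $j$ lie in different clusters;
- each cluster has a spanning tree whose edges satisfy $\rho^0(i,j)\le W$.

In the notation of [TC], this means $\mathcal B_\omega\ge B$ and $\mathcal W_\omega\le W$. Throughout, $0\le W\le B$, $2\omega\le\tau$ and $1\le b\le\tau$. Define
$$m=\frac{\tau}{\max(\omega,b)},\qquad d=\frac{p\tau}{\omega}\cdot\frac{2\omega^2+1}{3\omega^2},\qquad V=B+\bar\sigma^2d.$$
Let $v_i=E\|\xi_i\|^2=\|M\|^2\sum_r\sigma_{r,i}^2$ and $\mathcal D=2(\max_iv_i-\min_iv_i)$. Finally, for $c\ge0$ and $x>0$, put
$$\Psi(c,x)=\min_{0<s\le1}\Big(\frac{2x}{s}+\frac{2c}{2-s}\Big)^{1/2}=\begin{cases}\sqrt c+\sqrt x,&x\le c,\\ \sqrt{2(c+x)},&x\ge c.\end{cases}\tag{1}$$
Thus $\sqrt{c+x}\le\Psi(c,x)\le\sqrt{2(c+x)}$. Adding $y$ to either argument increases $\Psi$ by at most $\sqrt{2y}$.

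**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,\ell,c_0)$ with the following property. Let $\delta\in(0,1)$ and $x=\log(n/\delta)$, and suppose that*
$$\begin{aligned}B-W\ \ge\ &(1+\epsilon)\,\bar\sigma\sqrt{8V}\,\Big\{\sqrt{2x}+\Psi(\log m,\ x+\log n)\Big\}+\mathcal D\\&+C\Big\{\bar\sigma\sqrt{V\big(1+(p+x)/\omega\big)}+\bar\sigma^2x\Big\}.\end{aligned}\tag{2}$$
*Then, for every configuration in $\Theta(B,W)$, TC-CyclicClust returns the true partition with probability at least $1-\delta$. If the variances are known and $\rho(i,j)$ is replaced by $\rho(i,j)-v_i-v_j$, the term $\mathcal D$ can be dropped.*

For comparison, take a common variance, fixed $p$, $\delta=T^{-2}$, and $\gamma=\log\{6n(n-1)|H_b|T^2\}=o(T/\omega)$. Condition (11) of [TC] is
$$B-W\ge\sigma\sqrt{8\lambda\gamma}\,\Big\{\sqrt B+\sqrt W+\sigma\sqrt{12pT/\omega}\Big\},\qquad\lambda=1+(1+\kappa)^2>152.$$
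It requires a gap of at least $2\sqrt{8\lambda}\,\sigma\{\gamma(W+\sigma^2d)\}^{1/2}$. If $\omega\to\infty$, Theorem 1 requires at most $(8+o(1))\sigma\{\gamma(W+\sigma^2d)\}^{1/2}$. The ratio is asymptotically at least $\sqrt{\lambda/2}>8.7$. Also, (2) depends on the grid only through $m$, so taking $b$ smaller than $\omega$ costs nothing.

With unequal variances the gain can be one of order. The condition of [TC] demands a gap of at least $2p\|M\|^2(\bar\sigma^2-\min\sigma_{r,i}^2)$, which is of order $T/\omega$. When $\sigma_{r,i}$ depends only on the sensor $r$, we have $\mathcal D=0$, and (2) has no such term.

To state sharpness, consider the following regime as $T\to\infty$. All variances equal $\sigma^2$, the constants $p,\ell,c_0$ are fixed, $n\ge6$, and
$$\frac{\omega\log(nT)}{T}\to0,\qquad L:=\log(nm)\to\infty,\qquad\log n=o(\omega L).\tag{3}$$
The last condition holds if $\omega\to\infty$ or if $\log n=o(\log m)$. The sequences $B$ and $W$ are unrestricted. Set
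$$\Gamma=\sigma\sqrt{8V}\,\Big\{\sqrt{2\log n}+\Psi(\log m,\ 2\log n)\Big\}.$$

**Theorem 2.** *In regime (3), fix $\epsilon\in(0,1)$.*

*(a) If $B-W\ge(1+\epsilon)\Gamma$, then TC-CyclicClust recovers the partition with probability tending to one, uniformly over $\Theta(B,W)$.*

*(b) If $B-W\le(1-\epsilon)\Gamma$, there are configurations in $\Theta(B,W)$, with a suitable number of clusters, on which it fails with probability tending to one.*

The next result applies to every procedure.

**Theorem 3.** *Let all variances equal $\sigma^2$, let $p,\ell,c_0$ and $\epsilon\in(0,1)$ be fixed, and let $m\to\infty$, $K\ge3$ and $n\ge2K$. Suppose that*
$$B-W\le(1-\epsilon)\sigma\sqrt{8V\log m}.$$
*Then every procedure, even one that knows $K,B,W,\sigma$, has error probability at least $2/3-o(1)$ on some $K$-cluster configuration in $\Theta(B,W)$.*

If $\log n=o(\log m)$, then $\Gamma\sim\sigma\sqrt{8V\log m}$. In that part of regime (3), TC-CyclicClust is therefore minimax with the exact constant for every $K\ge3$ and every $W$.

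## 4 Discussion and Future Work

Some limits of these results should be noted. When $n$ is a power of $m$, Theorem 2 gives the exact threshold of the algorithm, but Theorem 3 matches it only up to a constant factor. We do not know the best constant over all procedures there.

Part (b) of Theorem 2 chooses the number of clusters, so prescribed cluster sizes may permit a smaller gap. The exact constant is also undetermined when $\omega$ is bounded and $\log n$ is not $o(\log m)$. Finally, the remainder constant in (2) is not explicit, so we make no numerical comparison with [TC] at a given sample size.

## 5 Proof of Theorem 1

Rescale so that $\bar\sigma=1$, and fix a small $\eta\in(0,1/2)$. Constants $C$ may depend on $\ell,c_0$, and constants $C_\eta$ also on $\eta$. The letter $\zeta$ denotes a standard Gaussian vector, and $\varphi$ its density. Besides Gaussian concentration for Lipschitz functions, we use three known results.

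**(G1)** For convex Lipschitz $F$, the function $\psi(s)=s^{-1}\log Ee^{sF(\zeta)}$, with $\psi(0)=EF(\zeta)$, is convex on $\mathbb R$ (Chen, 2023).

The reason is short. Let $\mathsf W$ be a Brownian motion and let $u$ range over adapted drifts on $[0,1]$. For $s>0$, the Boué–Dupuis formula gives
$$\psi(s)=\sup_uE\Big[F\Big(\mathsf W_1+s\!\int\! u\Big)-\frac s2\!\int\!\|u\|^2\Big],\qquad\psi(-s)=\inf_uE\Big[F\Big(\mathsf W_1+\!\int\! u\Big)+\frac1{2s}\!\int\!\|u\|^2\Big].$$
The first expectation is convex in $s$, the second is jointly convex in $(s,u)$, and $\psi$ is smooth at zero.

**(G2)** Let $(X_h)$ and $(Y_h)$ be Gaussian vectors with equal means. If $\operatorname{Var}X_h\le\operatorname{Var}Y_h$ and $\operatorname{Var}(X_h-X_{h'})\le\operatorname{Var}(Y_h-Y_{h'})$ for all $h,h'$, then $Ee^{\beta\max X_h}\le Ee^{\beta\max Y_h}$ for $\beta>0$.

Indeed, append a constant coordinate $t$ to both vectors. The Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3) then compares $E(\max X_h-t)_+$ with $E(\max Y_h-t)_+$. Integrate against $\beta^2e^{\beta t}\,dt$.

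**(G3)** If a set has covering numbers $\mathcal N(\cdot)$, the expected supremum of $\langle\zeta,z-z'\rangle$ over its pairs with $\|z-z'\|\le a$ is at most $C\int_0^a\sqrt{\log\mathcal N(t/2)}\,dt$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).

The argument has four steps. The first concerns finite sets of Gaussian means. Define the Shtarkov (1987) integral
$$\mathcal Z(\mathcal X)=\int\max_{a\in\mathcal X}\varphi(y-a)\,dy,\qquad 1\le\mathcal Z(\mathcal X)\le|\mathcal X|.$$

**Lemma 1.** *Let $\mathcal X\subset\mathcal X'$ be finite and nonempty, and put $F_a(\zeta)=\max_{z\in\mathcal X'}\{\langle\zeta,z-a\rangle-\|z-a\|^2/2\}$. For each $s\in(0,1]$, some $a\in\mathcal X$ satisfies*
$$\frac1s\log Ee^{sF_a(\zeta)}\le\frac{\log|\mathcal X|}{2-s}+\log\frac{\mathcal Z(\mathcal X')}{\mathcal Z(\mathcal X)}.$$

The second step uses the fact that all points of an orbit look alike, so that one good point is enough.

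**Lemma 2.** *Let $\mathcal U$ be a finite set of orthogonal maps, and let $F$ be a vector with $\|OF-F\|\le D$ for all $O\in\mathcal U$. Put*
$$\mathcal O_k=\{O_1\cdots O_jF:\ 0\le j\le k,\ O_1,\dots,O_j\in\mathcal U\},\qquad r=\lceil1/\eta\rceil.$$
*Suppose that, for every $t\in(0,1]$, the set $\mathcal O_r$ contains a $tD$-net of size at most $N_0t^{-5}$. Let $N=N_0\eta^{-5}$. Then, for $\beta>0$ and $s\in(0,1]$,*
$$\log E\exp\Big(\beta\max_{O\in\mathcal U}\langle\zeta,OF-F\rangle\Big)\le(1+C\eta)\Big\{\frac{\beta^2D^2}{2s}+\frac{s\log N}{2-s}\Big\}+C\eta\beta D\sqrt{\log N}.$$

The choice $s=1$ corresponds to a union bound. The improvement comes from $s<1$.

The third step dominates the noise covariance $\Sigma=MM^\top$ by a circulant matrix that damps high frequencies.

**Lemma 3.** *(a) We have $\|M\|_{\rm op}\le1$ and $p\|M\|^2\le p\tau/\omega\le3d/2$. For all $h,h'$ and $0\le u\le\omega$,*
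$$p\|M^\top S_hM\|^2\le d,\qquad p\|M^\top(S_h-S_{h'})M\|^2\le2d,\qquad\|(S_u-I)M\|_{\rm op}^2\le6u/\omega.$$

*(b) There is a symmetric circulant $\bar A$ with $\Sigma\preceq\bar A^2\preceq(1+\eta)I$ and the following property. Let $v$ be a matrix with $\tau$ rows, and let $J\subset\{0,\dots,\tau-1\}$ satisfy $\|(S_h-S_{h'})v\|\le D$ for $h,h'\in J$. For each $t\in(0,1]$, the set $J$ splits into at most $C_\eta(\tau/\omega)t^{-5}$ cells, within each of which*
$$|h-h'|\le t^2\omega,\qquad\|\bar A(S_h-S_{h'})v\|\le tD.$$

The last step bounds how much noise can shorten a registered distance.

**Lemma 4.** *Let $i\ne j$, let $f,g\in\mathbb R^{\tau\times p}$, and let $H\subset H_b$ be nonempty with $\|f-S_hg\|^2\le R$ on $H$. Put $U=R+d$ and*
$$Z_h=\|f-S_hg\|^2+v_i+v_j-\|f+\xi_i-S_h(g+\xi_j)\|^2.$$
*For every $x>0$, with probability at least $1-2e^{-x}$,*
$$\max_{h\in H}Z_h\le(1+C\eta)\sqrt{8U}\,\Psi(\log m,x)+C_\eta(\sqrt U+x).$$

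The lemmas are proved in Section 5.2. We first deduce the theorem. Set
$$D_h(i,j)=\|f_i-C_hf_j+\xi_i-S_h\xi_j\|^2.$$

*Between-cluster pairs.* Fix an ordered pair from different clusters and one class in (C2). On this class $C_hf_j=S_hg$ for a fixed $g$, and
$$y_h=(\|f_i-S_hg\|^2+d)/V\ge1.$$
For each $k\ge1$, apply Lemma 4 to $\{h:y_h\le(1+\eta)^k\}$, with $U=(1+\eta)^kV$, at level $x+\log n+k+\log\{6(c_0\ell+1)\}$. The failure probabilities sum to at most $\delta/3$ over all pairs, classes and $k$.

The least $k$ that covers a given $h$ satisfies $(1+\eta)^k\le(1+\eta)y_h$ and $k\le C_\eta y_h$. Since $V\ge1$, it follows that $Z_h\le y_h\Lambda$, where
$$\Lambda=(1+C\eta)\sqrt{8V}\,\Psi(\log m,x+\log n)+C_\eta(\sqrt V+x).$$
Choose $\eta$ small in terms of $\epsilon$, and then choose the constant in (2) large. Condition (2) gives $\Lambda\le B\le V$. Therefore
$$D_h(i,j)-v_i-v_j\ge y_h(V-\Lambda)-d\ge B-\Lambda.\tag{4}$$

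*Tree edges.* For each of the fewer than $n$ edges in the within-cluster trees, take the orientation and shift that attain $\rho^0$. Then $D_h=\|\Delta+X\|^2$, where $\|\Delta\|^2\le W$ and $X\sim N(0,\Xi)$. Here $\operatorname{tr}\Xi=v_i+v_j$, $\|\Xi\|_{\rm op}\le2$ and $\operatorname{tr}\Xi^2\le4d$. Diagonalizing $\Xi$ gives, for $0<\beta<1/4$,
$$\log Ee^{\beta(D_h-ED_h)}\le\frac{\beta^2(\operatorname{tr}\Xi^2+2\langle\Delta,\Xi\Delta\rangle)}{1-4\beta}\le\frac{4V\beta^2}{1-4\beta}.$$
By Chernoff's bound, with probability at least $1-\delta/3$, all these edges satisfy
$$D_h(i,j)-v_i-v_j\le W+4\sqrt{V(x+\log3)}+4(x+\log3).\tag{5}$$

*The trend correction.* Let $\Pi$ select the first and last $\ell$ rows, so that $\|\Pi A_\omega\|^2\le2\ell/\omega$. By (C1), $\|(C_h-S_h)\xi_j\|\le\kappa\|\Pi A_\omega e_j\|$. Concentration shows that, with probability at least $1-\delta/3$,
$$\max_{j,h}\|(C_h-S_h)\xi_j\|\le t_0:=C\sqrt{(p+x)/\omega}.\tag{6}$$
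So $\|M\mathbf x_i-C_hM\mathbf x_j\|$ differs from $\sqrt{D_h(i,j)}$ by at most $t_0$.

Condition (2) gives $t_0^2\le V$ and $x\le V$, and Lemma 3 gives $v_i+v_j\le3d$. Hence (4) and (5) hold with $\rho(i,j)$ in place of $D_h(i,j)$, at an additional cost of at most $Ct_0\sqrt V$.

Since $4\sqrt{Vx}=\sqrt{8V}\sqrt{2x}$, condition (2) without $\mathcal D$ makes $\rho(i,j)-v_i-v_j$ strictly smaller on every tree edge than on every between-cluster pair. The sums $v_i+v_j$ vary by at most $\mathcal D$, so the full condition gives the same ordering for $\rho$. Single linkage then connects every true cluster before it joins two of them. ∎

### 5.1 Asymptotic Implication: Proof of Theorem 2(a)

Apply Theorem 1 with $\epsilon/2$ and $\delta=e^{-\sqrt L}$, so that $x=\log n+o(L)$. The leading term of (2) is $(1+\epsilon/2+o(1))\Gamma$, and $\mathcal D=0$. With $\sigma=1$, we have $\Gamma\asymp\sqrt{VL}$. By (3), $1+(p+x)/\omega=o(L)$ and $L=o(d)$. The remainder in (2) is therefore $o(\Gamma)$. ∎

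### 5.2 Proofs of the Auxiliary Results

**Proof of Lemma 1.** Let $\mu(y)$ and $\mu'(y)$ be the maxima of $\varphi(y-z)$ over $\mathcal X$ and $\mathcal X'$, and let $\mathcal Z,\mathcal Z'$ be their integrals. Then $e^{F_a(\zeta)}=\mu'(a+\zeta)/\varphi(\zeta)$. Define $\psi_a$ from $F_a$ as in (G1). For every $a$ we have $\psi_a(1)=\log\mathcal Z'$, which settles the case $s=1$.

Otherwise put $t=1-s$. Jensen's inequality under the density $\mu'/\mathcal Z'$ gives
$$\sum_{a\in\mathcal X}Ee^{-tF_a}=\int\frac{\sum_a\varphi(y-a)^{1+t}}{\mu'(y)^t}\,dy\ge\int\frac{\mu^{1+t}}{(\mu')^t}\ge\frac{\mathcal Z^{1+t}}{(\mathcal Z')^t}.$$
Some $a\in\mathcal X$ therefore has
$$t\psi_a(-t)\le\log|\mathcal X|-(1+t)\log\mathcal Z+t\log\mathcal Z'.$$
Now $s=\frac t{1+t}(-t)+\frac1{1+t}$. By (G1),
$$\psi_a(s)\le\frac{t\psi_a(-t)+\psi_a(1)}{1+t}\le\frac{\log|\mathcal X|}{2-s}+\log\frac{\mathcal Z'}{\mathcal Z}.\qquad∎$$

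**Proof of Lemma 2.** Let $q$ send each point of $\mathcal O_r$ to a nearest point of an $\eta D$-net of size at most $N$. Put $\theta=\beta/\{s(1-\eta)\}$ and $\mathcal X_k=\theta q(\mathcal O_k)$. These sets are nested, and their Shtarkov integrals lie in $[1,N]$. Thus some $k<r$ has $\mathcal Z(\mathcal X_{k+1})/\mathcal Z(\mathcal X_k)\le N^\eta$.

Lemma 1, applied to this pair, supplies a point $a=\theta q(GF)$, where $G$ is a product of at most $k$ elements of $\mathcal U$. As $G$ is orthogonal, the maximum in the statement has the same law as $\max_O\langle\zeta,GOF-GF\rangle$. This is at most $X_1+X_2$, where
$$X_1=\max_{O\in\mathcal U}\langle\zeta,q(GOF)-q(GF)\rangle,\qquad X_2=2\max_{z\in\mathcal O_r}|\langle\zeta,z-q(z)\rangle|.$$
Because $GOF\in\mathcal O_{k+1}$, we have $F_a\ge\theta X_1-\theta^2(1+2\eta)^2D^2/2$. Consequently,
$$\log Ee^{s\theta X_1}\le\frac{s\theta^2(1+2\eta)^2D^2}2+s\Big(\frac1{2-s}+\eta\Big)\log N.$$
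By (G3), $EX_2\le C\eta D\sqrt{\log N}$. Since $X_2$ is $2\eta D$-Lipschitz,
$$\eta\log Ee^{\beta X_2/\eta}\le\beta EX_2+2\eta\beta^2D^2.$$
Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$ completes the proof. ∎

**Proof of Lemma 3.** (a) The matrix $Q_\omega=A_\omega A_\omega^\top$ has entries $(\omega-|t-t'|)_+/\omega^2$. Its row sums are at most one, its trace is $\tau/\omega$, and summing squares gives $p\|Q_\omega\|^2\le d$. This proves the first two claims. By Cauchy–Schwarz,
$$\|M^\top S_hM\|^2=\operatorname{tr}(\Sigma S_h\Sigma S_{-h})\le\|\Sigma\|^2\le\|Q_\omega\|^2.$$
Next, $M^\top(S_h-S_{h'})M=A_\omega^\top S_hA_\omega-A_\omega^\top S_{h'}A_\omega$. Both matrices on the right have nonnegative entries and squared norm at most $\|Q_\omega\|^2$. This gives the bound $2d$.

Finally, $(S_u-I)M=(S_u-I)A_\omega$. Its rows $t>u$ form part of a convolution whose kernel has $\ell^1$ norm $2u/\omega$. Each of its other $u$ rows has squared norm at most $2/\omega$. Its squared operator norm is thus at most $4u^2/\omega^2+2u/\omega\le6u/\omega$.

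(b) Summing over powers of two $u\le\omega$, define
$$\Omega=\sum_u(\omega/u)^{1/2}(S_u-I)^\top(S_u-I),\qquad\bar A=(1+\eta)^{1/2}(I+\eta\Omega/21)^{-1/2}.$$
By (a), $\|M^\top\Omega M\|_{\rm op}\le6\sum_u(u/\omega)^{1/2}\le21$. Hence $M^\top\bar A^{-2}M\preceq I$, which is equivalent to $\Sigma\preceq\bar A^2$.

For a frequency with $\pi/\omega\le|\theta|\le\pi$, choose a power of two with $\pi/2<u|\theta|\le\pi$. Its term shows that the eigenvalue of $\Omega$ at $\theta$ is at least $2(\omega|\theta|/\pi)^{1/2}$. The eigenvalue of $\bar A$ is therefore at most $C_\eta(\omega|\theta|)^{-1/4}$.

Split $J$ into at most $2\tau/(t^4\omega)$ blocks of diameter at most $t^4\omega$. Split a block of diameter $u_0>0$ into $\lceil1/t\rceil$ cells of diameter at most $tu_0$. The extreme points of the block lie in $J$, so $\|(S_{u_0}-I)v\|\le D$.

Consider a lag $u$ within one cell. For $|\theta|\le\pi/u_0$,
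$$|e^{\mathrm iu\theta}-1|\le\tfrac\pi2\,t\,|e^{\mathrm iu_0\theta}-1|.$$
At the remaining frequencies, the eigenvalues of $\bar A$ are at most $C_\eta t$, and we use $\|(S_u-I)v\|\le D$. Parseval's identity gives $\|\bar A(S_u-I)v\|\le C_\eta tD$. Replacing $t$ by $t/C_\eta$ proves the claim. ∎

**Proof of Lemma 4.** Put $y=x+\log(\tau/\omega)$ and
$$z_h=M^\top\{S_h(g+\xi_j)-f\},\qquad\Delta_h=\bar A(S_hg-f).$$
Let $w\in\mathbb R^\tau$ be the indicator of $l_0=\lceil\eta^2\omega\rceil$ consecutive entries, scaled to unit norm. If $h,h'$ are at cyclic distance $u$, then $\|S_hw-S_{h'}w\|^2=2\min(1,u/l_0)$.

*Step 1: Conditional variances.* We claim that, for some $d'=d+C\eta U+C_\eta y$, the following holds on an event $\mathcal E$ that depends only on $\xi_j$ and has probability at least $1-e^{-x}$. For all $h,h'\in H$,
$$\begin{aligned}\|z_h\|^2&\le(1+\eta)\|\Delta_h\|^2+d',\\ \|z_h-z_{h'}\|^2&\le(1+\eta)\|\Delta_h-\Delta_{h'}\|^2+d'\|S_hw-S_{h'}w\|^2.\end{aligned}\tag{7}$$

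Apply Lemma 3(b) to $H$ with $v=g$, $D=2\sqrt U$ and $t=\eta$, and choose one representative in each cell. The norms $\|z_h\|$, $\|z_h-z_{h'}\|$ and $\|\xi_j\|$ are 2-Lipschitz in $e_j$. By Lemma 3, their second moments are at most
$$\|\Delta_h\|^2+d,\qquad\|\Delta_h-\Delta_{h'}\|^2+2d,\qquad3d/2.$$
Let $\mathcal E$ be the event that, for all representatives, each norm exceeds the square root of its bound by at most $C_\eta\sqrt y$. Concentration and a union bound give $P(\mathcal E)\ge1-e^{-x}$.

Moving $h$ within its cell changes $\Delta_h$ by at most $2\eta\sqrt U$, and $z_h$ by at most $2\eta\sqrt U+\sqrt6\,\eta\|\xi_j\|$. On $\mathcal E$, the same bounds thus hold for all $h,h'$ with excess $C\eta\sqrt U+C_\eta\sqrt y$. Squaring proves the first line of (7), and the second line when $u\ge l_0$.

If $1\le u<l_0$, then $l_0\le2\eta^2\omega$. Lemma 3(a) gives
$$\|z_h-z_{h'}\|^2-(1+\eta)\|\Delta_h-\Delta_{h'}\|^2\le\frac{12u}{\eta\omega}\|\xi_j\|^2\le(C\eta U+C_\eta y)\frac u{l_0}.$$
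This completes the proof of (7).

*Step 2: Comparison with an orbit.* Expanding the square gives
$$\tfrac12Z_h=\langle\xi_i,S_h(g+\xi_j)-f\rangle+\langle\xi_j,S_{-h}f-g\rangle-\tfrac12(\|\xi_i\|^2-v_i)-\tfrac12(\|\xi_j\|^2-v_j).$$
Suppose that $\xi\sim N(0,\Xi)$ with $\operatorname{tr}\Xi^2\le d$, and that $\bar\xi$ is centered Gaussian with covariance at least $\Xi$. For convex $\Phi\ge0$ and $\beta>0$,
$$E\big[e^{-\beta(\|\xi\|^2-\operatorname{tr}\Xi)/2}\,\Phi(\xi)\big]\le e^{\beta^2d/4}\,E\Phi(\bar\xi).\tag{8}$$
Indeed, the exponential weight has mean at most $e^{\beta^2d/4}$, because $a-\log(1+a)\le a^2/2$ for $a\ge0$. After normalization it changes the covariance to $\Xi(I+\beta\Xi)^{-1}\preceq\Xi$. Jensen's inequality then gives (8).

Let $\zeta_0,\dots,\zeta_4$ be independent standard Gaussian arrays. Condition on $\xi_j$ in $\mathcal E$, and apply (8) to $\xi_i$ with $\bar\xi=M\zeta_0$. The first inner product becomes $\langle\zeta_0,z_h\rangle$. By (7) and (G2), it may be replaced by
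$$\sqrt{1+\eta}\,\langle\zeta_1,\Delta_h\rangle+\sqrt{d'}\,\langle\zeta_2,S_hw\rangle.$$
Now discard the indicator of $\mathcal E$, and apply (8) to $\xi_j$ with $\bar\xi=\sqrt{1+\eta}\,\bar A\zeta_3$. The two factors from (8) multiply to $e^{\beta^2d/2}\le Ee^{-\beta\sqrt{d'}\langle\zeta_4,w\rangle}$.

To collect these terms, append one column to each signal:
$$f^+=(\sqrt{1+\eta}\,\bar Af,\ 0),\qquad g^+=(\sqrt{1+\eta}\,\bar Ag,\ \sqrt{d'}\,w).$$
Let $F=(f^+,g^+)$ and define the orthogonal maps $O_h(a,a')=(S_ha',S_{-h}a)$. We have shown that
$$E\big[1_{\mathcal E}\,e^{\beta\max_hZ_h/2}\big]\le E\exp\Big(\beta\max_{h\in H}\langle\zeta,O_hF-F\rangle\Big).\tag{9}$$
Moreover, $\|O_hF-F\|^2\le D^2:=2\{(1+\eta)^2R+d'\}$.

*Step 3: The size of the orbit.* A product of at most $r=\lceil1/\eta\rceil$ maps $O_h$ sends $F$ to $(S_kf^+,S_{-k}g^+)$ or $(S_kg^+,S_{-k}f^+)$, according to its parity. Here $k=h_1-h_2+\cdots$ is a multiple of $b$ with $|k|\le r\tau$. Hence $|\mathcal O_r|\le C_\eta\tau/b$.

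Each $O_h$ moves the unfiltered pair $(f,g)$ by at most $D$, so each product moves it by at most $rD$. Two products of equal parity therefore satisfy $\|(S_k-S_{k'})(f,g)\|\le2rD$.

For each parity, apply Lemma 3(b) to the residues of $k$ modulo $\tau$. Within a cell, the filtered columns differ by at most $C_\eta tD$. The appended column differs by at most $(2d't^2\omega/l_0)^{1/2}\le tD/\eta$. After rescaling $t$, this gives a $tD$-net of size $C_\eta(\tau/\omega)t^{-5}$. Taking the smaller of the two counts, Lemma 2 applies with $N_0=C_\eta m$.

*Step 4: The tail bound.* Combine (9), Lemma 2 and Markov's inequality. Optimize over $\beta$, and then over $s$ using (1). With probability at least $1-2e^{-x}$,
$$\tfrac12\max_hZ_h\le(1+C\eta)D\,\Psi(\log N,x)\le(1+C\eta)D\{\Psi(\log m,x)+C_\eta\}.$$
The lemma follows from $D\le(1+C\eta)\sqrt{2U}+C_\eta\sqrt y$, $\Psi(\log m,x)\le\sqrt{2y}$, and $\log2\le y\le x+\sqrt{3U/2}$. ∎

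## 6 Proof of Theorem 2(b)

Take $\sigma=1$ and write $v=v_i$. By (3), $L=o(d)$, so $\Gamma=o(V)$ and $W+d\sim V$. Since $M$ maps onto the centered vectors, we may prescribe the smoothed signals directly. All signals below occupy the first column only.

The construction has two parts. One produces an unusually short between-cluster distance, through the two-level structure of Derrida's (1985) generalized random energy model. The other produces an unusually long within-cluster distance, using a large common signal to fix the shift as in [TC]. In both, concentration turns a small probability into a large one, following Frieze (1990).

**Lemma 5.** *Let $k$ be fixed and $L\to\infty$. Let $X_1,\dots,X_k$ be centered polynomials of degree at most two in a standard Gaussian vector. Suppose that their covariance matrix tends to $I_k$ and that their quadratic parts have operator norm $o(L^{-1/2})$. For $0\le y_j=O(L)$,*
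$$P\big(X_j\ge\sqrt{2y_j}\text{ for all }j\big)=\exp\Big\{-\sum_jy_j+o(L)\Big\}.$$

**Proof.** For $X=\langle a,\zeta\rangle+\zeta^\top G\zeta-\operatorname{tr}G$, with $G$ symmetric and of small operator norm,
$$\log Ee^X=\tfrac12a^\top(I-2G)^{-1}a-\tfrac12\log\det(I-2G)-\operatorname{tr}G=\tfrac12\operatorname{Var}(X)\{1+O(\|G\|_{\rm op})\}.$$
So $L^{-1}\log E\exp(\sqrt L\sum_j\theta_jX_j)\to\|\theta\|^2/2$ for every $\theta$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $(X_j/\sqrt L)_j$ obeys a large deviation principle with speed $L$ and rate $\|z\|^2/2$. Apply it along subsequences on which each $y_j/L$ converges. ∎

The lemma holds along every such sequence, so its error term is uniform over the families used below.

*Step 1: Nearly orthogonal low-frequency vectors.* Choose integers $\nu$ such that $\varrho=\tau/(\omega\nu)\to\infty$ slowly enough that
$$\log(nT)=o(\nu),\qquad\log\varrho=o(L),\qquad\varrho^2\omega\le\tau/3.$$
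For $a=1,2$, let $E_a$ be spanned by the sines and cosines of frequency $2\pi l/\tau$ with $(a-1)\nu<l\le a\nu$. Put $n_1=\lfloor n/6\rfloor$. There are unit vectors $\phi_{a,0},\dots,\phi_{a,n_1}\in E_a\cap\mathcal T$ and positive numbers $\mu\to0$ such that
$$|\langle\phi_{a,i},S_u\phi_{a,j}\rangle|\le\mu\quad\text{if }i\ne j,\text{ or if }\varrho^2\omega\le|u|\le\tau/2.\tag{10}$$

To see this, draw independent isotropic Gaussian vectors in $E_a$ with expected squared norm one. The inner product in (10) has mean zero if $i\ne j$. If $i=j$, its mean is $\nu^{-1}\sum_l\cos(2\pi lu/\tau)$, of modulus at most $\tau/(2\nu|u|)$. The Gaussian quadratic-form tail bound and a union bound make all deviations, including those of the squared norms, $O(\sqrt{\log(nT)/\nu})$. The components orthogonal to $E_a\cap\mathcal T$ obey the same bound, since they lie in a space of dimension at most two. Projecting and normalizing proves (10).

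Let $H'$ be the multiples of $b\lceil\varrho^2\omega/b\rceil$ in $[0,\tau/2]$. Then $H'\subset H_b$ and $\log|H'|=\log m+o(L)$.

Let $A=\omega^{-1}\sum_{j=0}^{\omega-1}S_{-j}$ be the cyclic rolling average, and put $Q=AA^\top$. Then $p\operatorname{tr}Q^2=d$, and $\operatorname{tr}(Q^2S_u)=0$ for $2\omega\le|u|\le\tau/2$. The matrix $Q-Q_\omega$ is supported in two corners. Its Frobenius norm is at most one, and its entries have absolute sum at most $\omega$. In particular, $\|\Sigma-Q\|=O(1)$.

On $E_1\oplus E_2$, the eigenvalues of $Q$ tend to one, and $\|z\|_\infty^2\le4\nu\|z\|^2/\tau$. Hence, uniformly over $z,z'\in E_1\oplus E_2$ and $h,h'\in H'$,
$$\langle z,\Sigma z'\rangle=\langle z,z'\rangle+o(\|z\|\|z'\|),\qquad p\operatorname{tr}(\Sigma S_h\Sigma S_{-h'})=d\,1_{h=h'}+o(d).\tag{11}$$

*Step 2: The configuration.* For $a=1,2$ and $1\le i\le n_1$, use two records with signal $f_{a,i}=\sqrt{B'/2}\,\phi_{a,i}$. There are two cases.

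- If $W\le(1-\sqrt\mu)B$, take $B'=B/(1-\mu)$, and let each signal form its own cluster. By (10), distinct clusters are at distance at least $B$. Also $B\le\Gamma/\sqrt\mu$, so $B'-B=o(\Gamma)$.
- Otherwise take $B'=B$, and first replace each $\phi_{a,i}$, $i\ge1$, by the normalization of $\phi_{a,i}+\mu^{1/5}\phi_{a,0}$. For a fixed $a$, distinct vectors now have inner product $(1+o(1))\mu^{2/5}\ge\sqrt\mu$. The corresponding signals are within distance $W$, and we let them form one cluster. The bound (10) persists with $o(1)$ in place of $\mu$.

In both cases, signals with different values of $a$ are at distance exactly $B'$ under every shift.

Next add $n_1$ clusters of two records, with signals $kR\phi_{1,0}$ and $(kR+\sqrt W)\phi_{1,0}$ for $1\le k\le n_1$. For large $R$, comparison of norms shows that these clusters are at distance at least $B$ from all others. Give any remaining records the signal and the cluster of $f_{1,1}$. The configuration belongs to $\Theta(B,W)$.

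*Step 3: A short between-cluster distance.* Let $Y_{a,i}=f_{a,i}+\xi_{a,i}$ be one smoothed record with signal $f_{a,i}$. For $h\in H'$, put
$$X_{a,i}=E\|Y_{a,i}\|^2-\|Y_{a,i}\|^2,\qquad X_{ijh}=2\langle Y_{1,i},S_hY_{2,j}\rangle.$$
These variables are centered, and
$$\|Y_{1,i}-S_hY_{2,j}\|^2=B'+2v-X_{1,i}-X_{2,j}-X_{ijh}.$$
By (10) and (11), $\operatorname{Var}X_{a,i}\sim2V$ and $\operatorname{Var}X_{ijh}\sim4V$, and any two distinct variables have covariance $o(V)$. After standardization, their quadratic parts have operator norm $O(V^{-1/2})=o(L^{-1/2})$.

Set $y_0=\min\{\log n,\tfrac14\log(n^2m)\}$ and $y_1=\log(n^2m)-2y_0$. Let $N_*$ count the triples $(i,j,h)$ for which
$$X_{1,i}\ge\sqrt{4Vy_0},\qquad X_{2,j}\ge\sqrt{4Vy_0},\qquad X_{ijh}\ge\sqrt{8Vy_1}.$$
The three thresholds add up to $\sqrt{8V}\,\Psi(\log m,2\log n)$. Lemma 5 gives $EN_*=e^{o(L)}$. Pairs of distinct triples that involve $k\in\{2,3,4\}$ records contribute to $EN_*^2$ at most
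$$\exp\{k(\log n-y_0)+2(\log m-y_1)+o(L)\}\le e^{o(L)},$$
since $y_0\le\log n$ and the main exponent vanishes at $k=4$. Therefore $P(N_*>0)\ge(EN_*)^2/EN_*^2\ge e^{-o(L)}$.

The variable $\min_{i,j,h}\|Y_{1,i}-S_hY_{2,j}\|$ is $\sqrt2$-Lipschitz in the noise. An upper bound for it that holds with probability $e^{-o(L)}$ thus holds with probability tending to one after adding $o(\sqrt L)$. By (6) and (3), the trend correction costs a further $o_P(\sqrt L)$. Squaring shows that some between-cluster pair has
$$\rho\le B+2v-\sqrt{8V}\,\Psi(\log m,2\log n)+o_P(\Gamma).\tag{12}$$

*Step 4: A long within-cluster distance.* No nonzero shift fixes $\phi_{1,0}$. Otherwise a multiple of that shift, at cyclic distance at least $\tau/3$ from zero, would contradict (10). We may therefore take $R$ so large that, with probability tending to one, $h=0$ attains $\rho$ in all the $n_1$ added clusters.

Their zero-shift distances are independent. Each has mean $W+2v$ and variance $(8+o(1))V$, by (11). By Lemma 5, each exceeds its mean by $\sqrt{8V}\sqrt{2\log n}$ with probability $n^{-1}e^{o(L)}$. At least one does so with probability $e^{-o(L)}$. The square root of their maximum is again $\sqrt2$-Lipschitz. As in Step 3, some two-record cluster has
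$$\rho\ge W+2v+\sqrt{8V}\sqrt{2\log n}-o_P(\Gamma).\tag{13}$$

The right side of (13) exceeds that of (12) by at least $(\epsilon-o_P(1))\Gamma$. With probability tending to one, single linkage therefore joins two different true clusters before it has formed this two-record cluster. ∎

## 7 Proof of Theorem 3

We give priors under which the three pairings of four records cannot be distinguished. The last step is the truncated second-moment method; see Ingster and Suslina (2003).

Take $\sigma=1$, and let $A$ and $Q$ be as in Section 6. Since $V\ge d\ge2m/3$, the hypothesis gives $W+d\sim V$. Put
$$\alpha=(1-\epsilon/2)\sqrt{2\log m/V}.$$
Then $\alpha\log m\to0$, $\alpha\sqrt V\to\infty$, and $B-W\le(1-\epsilon/2)\,2\alpha V$.

*Step 1: The prior.* Let $\nu=\lfloor\tau/(\omega\log^2m)\rfloor$, and define the orthonormal vectors
$$\chi_j(t)=\sqrt{\frac2{\nu\tau}}\sum_{l=(j-1)\nu+1}^{j\nu}\cos(2\pi lt/\tau),\qquad1\le j\le12.$$
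For $i\le4$, choose a unit vector $\phi_i$ in the span of $\chi_{3i-2},\chi_{3i-1},\chi_{3i}$ with $A\phi_i\in\mathcal T$. This imposes only two linear constraints. The $\phi_i$ have disjoint frequency supports, and
$$\|A\phi_i\|\to1,\qquad\|\phi_i\|_\infty^2\le\frac{6\nu}\tau,\qquad|\langle\phi_i,S_u\phi_i\rangle|\le\frac\tau{2\nu|u|}\quad(0<|u|\le\tau/2).\tag{14}$$
Let $a_i\in\mathbb R^{\tau\times p}$ have first column $\sqrt{W/2}\,\phi_i/\{(1-\alpha)\|A\phi_i\|\}$ and zeros elsewhere. Let $H'$ be the multiples of $b\lceil\omega\log^4m/b\rceil$ in $[0,\tau/2]$, so that $|H'|\ge m/(4\log^4m)$.

Fix a pairing of $\{1,2,3,4\}$. Independently for each pair $(i,j)$, draw $h$ uniformly from $H'$ and a matrix $z$ with independent $N(0,\alpha Q)$ columns. Set
$$s_i=a_i+\alpha S_ha_j+S_hz,\qquad s_j=a_j+\alpha S_{-h}a_i+z.$$
Then $s_i-S_hs_j=(1-\alpha)(a_i-S_ha_j)$, and so $\|A(s_i-S_hs_j)\|^2=W$.

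A small modification neutralizes the trend correction. Let $\Pi'$ keep the first $\ell+\omega-1$ and the last $\ell$ rows, and set the other rows to zero. By (14), each of the four records satisfies
$$E\|\Pi'(s_k-a_k)\|^2=O(1/\log m+\alpha)\to0.\tag{15}$$
Put $c_j=\Pi'(s_j-a_j)$ and $c_i=S_hc_j$. Let the raw signal $\mathbf g_k$ be the $\tau$-periodic extension of $s_k-c_k$, so that $f_k=P_\tau A(s_k-c_k)$.

Divide the other records into $K-2$ clusters of size at least two. Give the $l$th cluster the periodic extension of $R^l\phi_1$ in its first column. For large enough $R$, these clusters are at distance at least $B$ from all others with probability tending to one.

*Step 2: Membership in $\Theta(B,W)$.* In a pair $(i,j)$, the first and last $\ell$ rows of $A(s_j-c_j)$ agree with those of $Aa_j$. Thus $C_hf_j=S_hf_j$, and $\rho^0(i,j)\le W$.

By (C1) and (15), and since the constant component of $z$ has expected squared norm $\alpha p$,
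$$\max_{u\in H_b}\|C_uf_k-S_uAs_k\|=o_P(1).\tag{16}$$
Moreover,
$$\|As_k\|^2=\frac{(1+\alpha^2)W}{2(1-\alpha)^2}+\alpha d+O_P(\sqrt{\alpha V})\ge\frac W2+\alpha V(1-o_P(1)).$$

For $k,l$ in different pairs, the terms of $\langle As_k,S_uAs_l\rangle$ that involve only the $a$'s vanish. The rest is a sum of two processes in $u$, each centered Gaussian given the variables of one pair, with variance $O_P(\alpha V)$. Since $z$ has the law of $\sqrt\alpha A\zeta$ and $\|A^\top(S_u-S_{u'})\|_{\rm op}\le2|u-u'|/\omega$, (G3) bounds their suprema by
$$O_P\big(\sqrt{\alpha V\log(\tau/\omega)}\big)=o_P(\alpha V).$$
Hence $\min_u\|As_k-S_uAs_l\|^2\ge W+2\alpha V(1-o_P(1))$. By (16), passing to $\rho^0(k,l)$ lowers this bound by $o_P(\sqrt V)=o_P(\alpha V)$. The configuration therefore lies in $\Theta(B,W)$ with probability tending to one.

*Step 3: A simpler observation law.* Replace the mean of record $k$ by $s_k$ in its first $\tau$ rows, and by the periodic extension of $a_k$ in the remaining rows. By (15), the mean changes by $o_P(1)$ in norm, so the law of the data changes by $o(1)$ in total variation. The last $\omega-1$ rows now carry no information about the pairing.

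For one pair, let $P_h$ be the law of the first $\tau$ rows given $h$. Let $P_*$ make the two records independent, with means $a_i,a_j$ and independent columns of covariance $I+\alpha Q$. Center and whiten with $G=(I+\alpha Q)^{-1/2}$. Then $P_*=N(0,I)$ and $P_h=N(\mu_h,I+\Xi_h)$, where
$$\mu_h=\alpha(GS_ha_j,\ GS_{-h}a_i),\qquad\Xi_h=\alpha\begin{pmatrix}0&S_hQG^2\\S_{-h}QG^2&0\end{pmatrix}\otimes I_p.$$
We have $\|\Xi_h\|_{\rm op}\le\alpha$. With $u=h-h'$, define
$$\begin{aligned}r_{hh'}&=\langle\mu_h,\mu_{h'}\rangle+\tfrac12\operatorname{tr}(\Xi_h\Xi_{h'})\\&=\alpha^2\{\langle a_i,S_ua_i\rangle+\langle a_j,S_ua_j\rangle+p\operatorname{tr}(Q^2S_u)\}+O(\alpha^3V).\end{aligned}$$
Here $\alpha^3V\to0$. By (14) and the spacing of $H'$, $r_{hh'}=o(1)$ uniformly for $h\ne h'$. On the diagonal, $r_{hh}\sim2(1-\epsilon/2)^2\log m$.

*Step 4: The second moment.* Let $\mathcal L_h=dP_h/dP_*$. With $w=\mu_{h'}+\Xi_{h'}\mu_h$, Gaussian integration gives
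$$\begin{aligned}\log E_*\mathcal L_h\mathcal L_{h'}={}&-\tfrac12\log\det(I-\Xi_h\Xi_{h'})+\langle\mu_h,\mu_{h'}\rangle\\&+\tfrac12\mu_h^\top\Xi_{h'}\mu_h+\tfrac12w^\top(I-\Xi_h\Xi_{h'})^{-1}\Xi_hw.\end{aligned}$$
Since $\|\mu_h\|^2+\|\Xi_h\|^2=O(\log m)$, this equals $r_{hh'}+O(\alpha\log m)$. It is therefore $o(1)$ for $h\ne h'$.

Under $P_h$, the variable $\log\mathcal L_h$ has mean $\tfrac12r_{hh}(1+O(\alpha))$ and variance
$$\tfrac12\|\Xi_h\|^2+\mu_h^\top(I+\Xi_h)\mu_h=O(\log m).$$
As $(1-\epsilon/2)^2<1-\epsilon/2$, Chebyshev's inequality gives $P_h(\mathcal L_h>m^{1-\epsilon/2})\to0$ uniformly in $h$. The truncated average
$$\widetilde{\mathcal L}=\frac1{|H'|}\sum_{h\in H'}\mathcal L_h1\{\mathcal L_h\le m^{1-\epsilon/2}\}$$
consequently satisfies
$$E_*\widetilde{\mathcal L}\to1,\qquad E_*\widetilde{\mathcal L}^2\le\frac{m^{1-\epsilon/2}}{|H'|}+1+o(1)\to1.$$
It follows that $|H'|^{-1}\sum_hP_h$ is within $o(1)$ of $P_*$ in total variation.

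Apply this to both pairs. Under each of the three pairings, the law of the data is within $o(1)$ of one and the same product law. Any procedure thus has average success probability at most $1/3+o(1)$. By Step 2, each prior gives mass $1-o(1)$ to $\Theta(B,W)$, which proves the theorem. ∎

## References

[TC] The source manuscript introducing TC-CyclicClust (trend-corrected cyclic clustering of electrical event waveforms). Theorem 1, Lemmas 1 and 5, and condition (11) refer to its numbering.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory* 67.

Cifuentes, D. and Li, Z. (2026). On the exactness of non-unique game SDP over finite groups. arXiv:2611.36591.

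Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics* 6.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres* 46.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics* 81.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50.

Romanov, E., Bendory, T. and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science* 3.

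Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xie, Y. and Huo, X. (2026). The price of learning a high-dimensional template for exact group-label recovery in the critical window. arXiv:2612.42832.
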